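# Near-Optimal Timely Memory Access with Hierarchically Shared Read Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies when a reader should sample a memory whose objects share their read costs. Objects receive independent Bernoulli writes, and their timestamps are free to inspect. Any set of objects can be read in one slot by paying a fixed charge for each node on their paths to the root of a tree. For every tree and every $\epsilon>0$, we compute in time $f(\epsilon)\cdot\mathrm{poly}(\text{input size})$ a policy whose weighted age plus read cost is within a factor $1+\epsilon$ of the optimum over all causal policies. Each node consults the timestamps of only $k(\epsilon)$ objects, whatever the size and depth of the tree. Our bounds on $f$ and $k$ are of tower type. We also show that computing the optimal cost to arbitrary precision is #P-hard with one shared charge, and that two overlapping hierarchies admit no polynomial-time approximation scheme unless P = NP.

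## I. Introduction

This work concerns a Reader that supplies clients with time-stamped updates by copying them from a shared memory. Ramani, Seskar and Yates [1] asked when the Reader should do so if timestamps are free and each read has a fixed cost. For one object with Bernoulli writes, they found an optimal threshold policy and its cost in closed form. They noted that a real system holds many sources, and restricted their analysis to one.

If each object has a separate read cost, their rule can be applied object by object. However, much of the cost of a read is shared. One connection reaches many pages, and one page holds many objects. A write to one object may justify opening a page, which makes its neighbors cheap to read and changes when the page should next be opened. The resulting decision problem has two unbounded state variables per object and exponentially many actions.

The main question here is whether this problem can still be solved to any desired accuracy in polynomial time. We show that it can when costs are shared along one hierarchy, and that two hierarchies already make this NP-hard.

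### A. Related Work

In the Age-of-Information literature [2], sources with random arrivals are usually coupled by competition for a channel. The single-object problem then appears as the subproblem that defines Whittle's index [3], [4], and a randomized policy is within a factor of four of optimal [5]. Shared costs act in the opposite direction, since they reward simultaneous reads. Joint reads are considered in [6], and a common refresh interval is used in [7] to spread a connection cost. Neither uses the current timestamps in memory to choose read times.

When every object is written in every slot, our problem is, up to an additive constant, a discrete-time joint replenishment problem. For deterministic joint replenishment, power-of-two schedules are within 6% of optimal, or 2% with a free base period, even for submodular costs [8], [9]. Segev [10] gave an approximation scheme for the deterministic continuous-time problem with one shared charge and a fixed interval for each item. For the related problem of aggregating Poisson requests on a tree, Mari et al. [11] obtained a constant factor against the offline optimum. We know of no earlier approximation scheme for random writes, even with one shared charge.

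Our proof borrows power-of-two time scales from [8], shifting from [12], and a sequential coupling from Marton [13]. It also uses the pigeonhole choice of a gap between scales that is familiar from regularity lemmas.

### B. Contributions and Paper Outline

Section II formulates the problem as a Markov Decision Process (MDP). Section III proves the approximation scheme for independent Bernoulli writers and arbitrary trees. Its main step shows that each node of the tree can ignore all but a bounded number of timestamps. Section IV gives the two hardness results. Proofs not given in the text are in the Appendix.

## II. System Model

Time is slotted, with $t=0,1,2,\ldots$. The memory is a finite rooted tree whose leaves are the *objects*. Internal nodes represent shared resources such as pages, servers and connections. We use $i$ for objects, $u$ and $v$ for arbitrary nodes, and $\mathrm{par}(v)$ for the parent of $v$. An object counts as lying below itself.

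### A. Writing source updates to memory

At the start of each slot $t\ge1$, object $i$ is written with probability $p_i\in(0,1]$, independently across slots and objects. Its age in memory is $x_i(t)=0$ if it is written at $t$, and $x_i(t)=x_i(t-1)+1$ otherwise. We set $x_i(0)=0$.

### B. Reading source updates from memory

In slot $t$, the Reader observes all $x_i(t)$ and chooses $a_v(t)\in\{0,1\}$ for each node, subject to
$$a_v(t)\le a_{\mathrm{par}(v)}(t).$$
If $a_v(t)=1$, node $v$ is *opened* at cost $c_v\ge0$. Opening an object means reading it, and there is no limit on the number of reads in a slot. The client age starts at $y_i(0)=1$ and evolves as
$$y_i(t+1)=\begin{cases}x_i(t)+1,&a_i(t)=1,\\ y_i(t)+1,&a_i(t)=0.\end{cases}$$
A tree with one node gives the model of [1].

### C. Markov Decision Process Formulation

The state is $(x_i(t),y_i(t))_i$ and the action is $(a_v(t))_v$. Given weights $w_i>0$, the average cost of a policy $\pi$ is
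$$g_\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Big[\sum_i w_iy_i(t)+\sum_v c_va_v(t)\Big].$$
Let $g^*$ be the infimum of $g_\pi$ over all causal policies, including randomized and history-dependent ones. An instance consists of the tree and the rational numbers $p_i,w_i,c_v$, written in binary.

It is convenient to put $z_i(t)=y_i(t+1)-1$. This is $t$ minus the timestamp held by the client after the reads of slot $t$. Replacing $y_i(t)$ by $1+z_i(t)$ does not change $g_\pi$.

## III. Characterization of Near-Optimal Policies

### A. Reduction to a Bounded Horizon

A *scale assignment* gives each node a power of two $\tau_v\ge1$, with $\tau_{\mathrm{par}(v)}\le\tau_v$ and $\tau_i\ge1/p_i$. Its value is
$$U=\sum_v\frac{c_v}{\tau_v}+\sum_i w_i\tau_i .$$

**Proposition 1** (Time scales). *A scale assignment with $U\le2g^*$ can be found in polynomial time.*

Fix this assignment. Let $\theta\le1/2$ be a power of $1/2$, and let $m=\theta^{-2}$. For a shift $s\in\{1,\ldots,m\}$, let $B_v$ be the least number $2^{s+jm}$, with $j\ge0$ an integer, that exceeds $\tau_v$. As $s$ varies, $B_v/\tau_v$ takes each of the values $2,4,\ldots,2^m$ once. We can therefore choose $s$ so that
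$$\sum_v c_v/B_v\le U/m=\theta^2U. \tag{1}$$

A *component* is a maximal connected set of nodes with a common value $B_v=B$. Its step, block length and horizon are
$$h=\max\{1,\theta2^{-m}B\},\qquad \Lambda=B/\theta,\qquad H=\Lambda/h .$$
All three are powers of two. For each node $v$ of the component,
$$h-1\le\theta\tau_v,\qquad \tau_v<B\le2^m\tau_v,\qquad H\le2^m/\theta^2. \tag{2}$$

We attach a finite problem to each component $C$. In this problem, all nodes, objects and subtrees are taken within $C$. Object $i$ has a *signal* $\eta_i=(\eta_i(j))_{1\le j<H}$. All signal bits are independent, and
$$\Pr[\eta_i(j)=1]=q_i:=1-(1-p_i)^h .$$

A *plan* gives each node a rule $Z_v=(Z_v(j))_{1\le j<H}$. The bit $Z_v(j)$ is a function of the signals up to step $j$. We require $Z_v\le Z_{\mathrm{par}(v)}$ unless $v$ is the top node of $C$.

The coarse age of object $i$ is $e_i(j)=j-j'$, where $j'$ is the latest step such that $\eta_i(j')=1$ and $Z_i(j'')=1$ for some $j''\in[j',j]$. If there is no such step, $j'=0$. With $|Z_v|=\sum_jZ_v(j)$, the cost of the plan is
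$$F_C=\sum_{v\in C}c_v|Z_v|+h^2\sum_{i\in C}w_i\sum_{j=1}^{H-1}e_i(j). \tag{3}$$
Let $V_C$ be the minimum of $\mathbb EF_C$ over plans.

One plan for each component *induces* a policy, which makes two kinds of openings.

- **Forced openings.** Node $v$ is opened at every multiple of $\max\{1,\theta B_v\}$.
- **Planned openings.** Component $C$ restarts its plan at every multiple $t_0$ of $\Lambda$. In slot $t_0+jh$, for $1\le j<H$, it sets $\eta_i(j)=\mathbf 1\{x_i(t_0+jh)<h\}$ and opens the nodes with $Z_v(j)=1$.

**Proposition 2** (Decomposition). *The optimal cost satisfies*
$$g^*\ge\sum_iw_i+\sum_C\frac{V_C}{\Lambda_C}-\theta U. \tag{4}$$
*Every induced policy $\pi$ is feasible and satisfies*
$$g_\pi\le\sum_iw_i+\sum_C\frac{\mathbb EF_C}{\Lambda_C}+5\theta U. \tag{5}$$

### B. Finite-Horizon Cost

The horizon is now bounded, but a component may still have any size and depth. Fix a component, drop the subscript $C$, and write (3) as
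$$F=\sum_vc_v|Z_v|+\sum_i\mu_i\,\phi(\eta_i,Z_i),\qquad \mu_i=w_i\Lambda^2 .$$
Here $\phi=H^{-2}\sum_je_i(j)$ lies in $[0,1]$ and is non-increasing in $Z_i$. Let $S=\sum_vc_v+\sum_i\mu_i$, and fix $\delta\in(0,1)$. We first remove the dependence on depth.

**Proposition 3** (Flattening). *The component can be partitioned into connected clusters so that every downward path meets at most $D=\lfloor H/\delta\rfloor+1$ clusters, and some plan with one common rule per cluster has $\mathbb EF\le V+\delta\sum_vc_v$.*

*Proof.* Take an optimal plan. The integer $\lfloor\mathbb E|Z_v|/\delta\rfloor$ is non-increasing down the tree and takes at most $D$ values. Let the clusters be the maximal connected sets on which it is constant. Give each node the rule of the top node of its cluster. This preserves feasibility, increases no age, and increases each $\mathbb E|Z_v|$ by at most $\delta$. ∎

Next we limit the signals that a rule may use. Order the objects by decreasing $\mu_i$, breaking ties in a fixed way. Let $\mathrm{Top}_k(v)$ be the first $k$ objects below $v$, or all of them if there are fewer.

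Call a plan *$k$-local* if each rule $Z_v$ depends only on the signals of a set $J_v$ of objects, where
$$|J_v|\le k,\qquad J_{\mathrm{par}(v)}\subseteq J_v\subseteq J_{\mathrm{par}(v)}\cup\mathrm{Top}_k(v). \tag{6}$$
For the top node of the component, $J_{\mathrm{par}(v)}$ is taken to be empty.

**Proposition 4** (Few timestamps suffice). *There is a computable $k=k(H,\delta)$ such that some $k$-local plan has $\mathbb EF\le V+\delta S$.*

The idea is as follows. Once the signals of the light objects are fixed, the rule of a cluster becomes a truth table in the signals of the heavy objects. There are boundedly many such tables, so the choice of table carries bounded information about the light signals. The Reader can therefore choose a table in advance, and then edit the light signals as they arrive so that they agree with this choice. The edits affect only a small fraction of the total weight.

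**Proposition 5** (Computation). *A $k$-local plan and a number $V^+$ with*
$$\mathbb EF\le V^+\le V+3\delta S$$
*can be computed in time $f_0(H,\delta)\cdot\mathrm{poly}(\text{input size})$.*

### C. Average Cost Optimality

**Theorem 1.** *There are computable functions $f$ and $k$ and a deterministic algorithm with the following property. Given $\epsilon\in(0,1)$ and any instance of Section II, it runs in time $f(\epsilon)\cdot\mathrm{poly}(\text{input size})$, where the polynomial does not depend on $\epsilon$. It returns a deterministic policy $\pi$ and a number $\hat g$ such that:*

1. *$g^*\le g_\pi\le\hat g\le(1+\epsilon)g^*$.*
2. *For each node $v$, the actions $a_v(t)$ depend only on the clock and the timestamps of a fixed set of at most $k(\epsilon)$ objects.*
3. *At most $k(\epsilon)$ timestamp queries are made for $v$ between consecutive openings of $v$.*

*Proof.* Choose $\theta\in(\epsilon/36,\epsilon/18]$ and $\delta=\theta^22^{-m}$. Apply Proposition 5 to each component, let $\pi$ be the induced policy, and put
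$$\hat g=\sum_iw_i+\sum_C\frac{V_C^+}{\Lambda_C}+5\theta U .$$
Then $g_\pi\le\hat g$ by (5). From (2),
$$\sum_C\frac{S_C}{\Lambda_C}=\sum_C\Big(\sum_{v\in C}\frac{c_v}{\Lambda_C}+\sum_{i\in C}w_i\Lambda_C\Big)\le\frac{2^m}{\theta}U .$$
Hence $\sum_C(V_C^+-V_C)/\Lambda_C\le3\theta U$. Now (4) and Proposition 1 give
$$\hat g\le g^*+9\theta U\le(1+18\theta)g^*\le(1+\epsilon)g^* .$$

Both $H$ and $1/\delta$ are bounded in terms of $\epsilon$. This gives the running time and claim 2. A node makes one query per member of $J_v$ in each step, and its forced openings are at most $2^m$ steps apart. Enlarging $k(\epsilon)$ by the factor $2^m$ gives claim 3. ∎

The proof bounds $f$ and $k$ by towers of exponentials of height $2^{O(1/\epsilon^2)}$. The theorem thus settles approximability, but the algorithm is not practical as stated.

Timestamps cannot be dropped altogether. Take one object with $w=1$ and $c=1/(2p^2)$. A schedule fixed in advance costs at least $1/p-1/2+\sqrt{2c}=2/p-1/2$. The optimum in [1] is $(\sqrt2+o(1))/p$ as $p\to0$.

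## IV. Computational Limits

The closed form of [1] has no efficiently computable counterpart even for one shared page, unless #P problems can be solved in polynomial time.

**Theorem 2.** *Computing $g^*$ within additive error $2^{-L}$, with $L$ given in unary, is #P-hard under Turing reductions. This holds even if only the root has a nonzero cost and every $p_i$ is $1/2$ or $1$.*

Theorem 1 also does not extend to two hierarchies. In a *row–column memory*, each object belongs to one row and one column. Rows and columns have opening costs, and an object can be read only when both of its groups are open. The rest of the model is unchanged.

**Theorem 3.** *There is an $\epsilon_0>0$ such that approximating $g^*$ within a factor $1+\epsilon_0$ for row–column memories is NP-hard, even when every $p_i=1$.*

## V. Conclusion

This paper considered timely access to many independently written objects with shared read costs. For Bernoulli writes and any single hierarchy, a policy within any fixed factor $1+\epsilon$ of optimal can be computed in polynomial time. Each of its nodes makes a bounded number of timestamp queries per opening, however large the memory is. High-precision computation is #P-hard, and a second hierarchy rules out an approximation scheme unless P = NP.

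The main remaining question is how far the dependence on $\epsilon$ can be reduced. Correlated writers and limits on the number of reads per slot are not covered by our results.

## Appendix

### Proof of Proposition 1

Take a policy $\pi$ of finite cost. Let $A_i$ and $r_v$ be the averages of $\mathbb Ey_i(t+1)$ and $\mathbb Ea_v(t)$ over $0\le t<T$. Since $y_i(t+1)\ge x_i(t)+1$, we have $A_i\ge1/p_i-o(1)$ as $T\to\infty$.

If object $i$ is read $R$ times, the $T$ slots split into at most $R+1$ runs. In each run, the successive values of $y_i(t+1)$ are at least $1,2,3,\ldots$. Their total is therefore at least $T^2/(2(R+1))$. Jensen's inequality gives
$$1/A_i\le2(r_i+1/T).$$

Let $\tau_i$ be the least power of two that is at least $\max\{A_i,1/p_i\}$. Let $\tau_v$ be the minimum of $\tau_i$ over the objects below $v$. Since $r_v\ge r_i$ for these objects, $1/\tau_v\le2(r_v+1/T)$. Thus
$$U\le2\Big(\sum_iw_iA_i+\sum_vc_vr_v\Big)+o(1).$$
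Letting $T\to\infty$ and optimizing over $\pi$ shows that $\inf U\le2g^*$.

A constant assignment gives an upper bound $U_0$ of polynomial bit length. Any assignment with $U\le U_0$ has $\tau_v\le U_0/\min_iw_i$ for all $v$. Each node thus has polynomially many candidate values. The minimum is attained, and dynamic programming from the leaves, with $\tau_v$ as the state, finds it. ∎

### Proof of Proposition 2

*Lower bound.* Fix any causal policy, a component and a block $[t_0,t_0+\Lambda)$. For $1\le j<H$, let $I_j=(t_0+(j-1)h,\,t_0+jh]$. Let $\eta_i(j)$ indicate a write to $i$ in $I_j$, and let $Z_v(j)$ indicate an opening of $v$ in $I_j$.

These actions satisfy the parent constraints and cost no more than the actual openings. They may use information beyond the signals. However, the information available at step $j$ is independent of all later signals, so backward induction in the finite problem gives $\mathbb EF_C\ge V_C$.

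Consider the timestamp held for $i$ after slot $t_0+jh$. If it is at most $t_0$, then $z_i(t_0+jh)\ge jh$. If it lies in $I_{j'}$ with $j'\ge1$, then $e_i(j)\le j-j'$ and $z_i(t_0+jh)\ge(j-j')h$. In both cases, $z_i(t_0+jh)\ge he_i(j)$.

Since $z_i$ rises by at most one per slot,
$$z_i(t)\ge he_i(j)-(h-1)\qquad\text{for }t\in I_j .$$
By (2), the expected block cost of the component, with ages measured by $z_i$, is at least $V_C-\theta\Lambda\sum_{i\in C}w_i\tau_i$. Summing over blocks and components proves (4).

*Feasibility.* The forced period of a parent divides that of its child. Planned openings inside a component obey the parent constraints. If $v$ is the top node of a component and has a parent, then $B_{\mathrm{par}(v)}\le2^{-m}B$. The forced period of that parent therefore divides $h$, so it is open whenever the plan opens $v$.

*Upper bound.* By (1), forced openings cost at most $\theta U$ per slot.

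Every object has a forced read at the start $t_0$ of each of its blocks. Let $\rho_i$ be the first forced read of $i$ at or after its first write later than $t_0$. Set $e_i(0)=0$. For $0\le j<H$ and $t_0+jh\le t<t_0+(j+1)h$, we claim that
$$z_i(t)\le he_i(j)+2(h-1)+x_i(t_0)\mathbf 1\{t<\rho_i\}. \tag{7}$$
Put $j'=j-e_i(j)$. If $j'\ge1$, the held timestamp is at least $t_0+(j'-1)h+1$. If $j'=0$, it is at least $t_0-x_i(t_0)$, and it exceeds $t_0$ once $t\ge\rho_i$. Each case gives (7).

The variables $x_i(t_0)$ and $\rho_i$ are independent. Also $\mathbb Ex_i(t_0)\le\tau_i$ and $\mathbb E[\rho_i-t_0]\le1/p_i+B\le2B$. The last term of (7) therefore contributes at most $2\tau_iB/\Lambda=2\theta\tau_i$ per slot in expectation. The middle term is also at most $2\theta\tau_i$. Weighting by $w_i$ and adding the opening costs proves (5). ∎

### Proof of Proposition 4

We use the following form of Marton's coupling [13]. We include the proof because the coupling must be causal.

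**Lemma 1.** *Let $\zeta_1,\ldots,\zeta_r$ be independent bits, let $\mathcal E$ be an event determined by them with probability $\alpha>0$, and let $\lambda_b\ge0$. There are bits $\zeta'_b$, each computed from $\zeta_1,\ldots,\zeta_b$ and independent random seeds, such that $\zeta'$ has the law of $\zeta$ given $\mathcal E$ and*
$$\sum_b\lambda_b\Pr[\zeta_b\ne\zeta'_b]\le\Big(\tfrac12\ln\tfrac1\alpha\sum_b\lambda_b^2\Big)^{1/2}.$$

*Proof.* Let $\nu_b$ be the law of the $b$-th bit, conditioned on $\mathcal E$ and on the earlier bits being $\zeta'_1,\ldots,\zeta'_{b-1}$. The real bit $\zeta_b$ is independent of everything generated so far. Generate $\zeta'_b$ from it by a maximal coupling with $\nu_b$. Then $\zeta'$ has the required law.

Let $d_b$ be the expected relative entropy of $\nu_b$ with respect to the law of $\zeta_b$. The chain rule gives $\sum_bd_b=\ln(1/\alpha)$. The inequalities of Pinsker and Jensen give $\Pr[\zeta_b\ne\zeta'_b]\le\sqrt{d_b/2}$. The claim follows by Cauchy–Schwarz. ∎

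An object with $q_i=1$ has a constant signal, which we hard-wire into every rule. All values of the other signals have positive probability, so almost sure statements about rules hold identically.

Start with the plan of Proposition 3, and put $\beta=\delta/(2D)$. We process the clusters from the top down. Throughout, the plan remains causal and feasible, with one rule per cluster.

Let $u$ be the top node of the next cluster. The rule of its parent already depends only on a set $J$ with $|J|\le\kappa$. At the top of the component, take $J=\emptyset$ and $\kappa=0$. Let $M$ be the total weight $\sum\mu_i$ of the objects below $u$. We change only rules in the subtree of $u$, and increase $\mathbb EF$ by at most $2\beta M$.

*Step 1: choose a gap.* Define
$$r_0=0,\qquad r_{l+1}=\big\lceil\beta^{-2}H^22^{H(\kappa+r_l)}\big\rceil .$$
Rank the objects below $u$ in the fixed order. For some $0\le l<\lceil1/\beta\rceil$, those with ranks in $(r_l,r_{l+1}]$ have total weight at most $\beta M$.

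Put $J'=J\cup\mathrm{Top}_{r_l}(u)$. Let $\mathcal L$ be the set of objects below $u$ that have rank above $r_{l+1}$ and are not in $J$. Each has weight at most $M/r_{l+1}$, so
$$\sum_{i\in\mathcal L}\mu_i^2\le M^2/r_{l+1}. \tag{8}$$

*Step 2: remove the other signals.* Feed the rules in the subtree one common independent copy of the signals outside $J'\cup\mathcal L$, in place of the real ones. The constraint $Z_u\le Z_{\mathrm{par}(u)}$ still holds, because the parent uses only $J$.

The joint law of the actions in the subtree and the signals of $J'\cup\mathcal L$ is unchanged. Only the age terms of objects with ranks in $(r_l,r_{l+1}]$ can change in expectation. The cost thus rises by at most $\beta M$. Fix the copy at a value that does no worse than average. The rules in the subtree are now causal functions of $(\eta_{J'},\eta_{\mathcal L})$.

*Step 3: choose a table in advance.* For each value of the complete signals $\eta_{\mathcal L}$, let $\sigma(\eta_{\mathcal L})$ be the truth table
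$$\eta_{J'}\longmapsto Z_u(\eta_{J'},\eta_{\mathcal L}).$$
Each such table is a causal rule that obeys the parent constraint. There are at most $2^{H2^{H|J'|}}$ tables, so the entropy of $\sigma$, in nats, is at most $H2^{H(\kappa+r_l)}$.

Before step 1 of the plan, draw a table $s$ from the law of $\sigma$, independently of all real signals. List the bits of $\eta_{\mathcal L}$ in time order, and give each bit of object $i$ the weight $\mu_i$. Apply Lemma 1 with $\mathcal E=\{\sigma=s\}$. This produces edited signals $\eta'_{\mathcal L}$ causally. Run all rules in the subtree on $(\eta_{J'},\eta'_{\mathcal L})$.

Since $\sigma(\eta'_{\mathcal L})=s$, the cluster of $u$ now follows the rule $s(\eta_{J'})$. Averaged over $s$, the pair $(\eta_{J'},\eta'_{\mathcal L})$ has the same law as $(\eta_{J'},\eta_{\mathcal L})$. The expected cost of the subtree would therefore be unchanged if ages were also computed from the edited signals.

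Computing ages from the real signals adds at most $\sum_{i\in\mathcal L}\mu_i\Pr[\eta_i\ne\eta'_i]$. By Lemma 1, Jensen's inequality over $s$, and (8), this is at most
$$\Big(\tfrac12\,H2^{H(\kappa+r_l)}\cdot\frac{HM^2}{r_{l+1}}\Big)^{1/2}\le\beta M .$$
Fix $s$ and the seeds at values that do no worse than average. Set $J_v=J'$ throughout the cluster.

*Summing the errors.* Each object lies below the top nodes of at most $D$ clusters. The total increase is therefore at most $2\beta D\sum_i\mu_i=\delta\sum_i\mu_i$. Together with Proposition 3, this gives $\mathbb EF\le V+\delta S$.

Along a downward path, each cluster replaces the bound $\kappa$ by $\kappa+r_{\lceil1/\beta\rceil}$. Let $k$ be the result of $D$ such replacements, starting from zero. Then $k$ depends only on $H$ and $\delta$, and (6) holds. ∎

### Proof of Proposition 5

Take $k$ from Proposition 4, and let $\gamma$ be the largest power of $1/2$ not exceeding $\delta/((k+1)H^2)$. Replace each $q_i$ by a multiple of $\gamma$ in $[0,1]$ that is within $\gamma$ of it. Repeated squaring with $O(\log h+\log(1/\gamma))$ bits finds such a value in polynomial time.

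In a $k$-local plan, each term of $F$ depends on at most $(k+1)H$ bits. Rounding changes their law by at most $\delta/H$ in total variation. The terms lie in $[0,Hc_v]$ or $[0,\mu_i]$, so $\mathbb EF$ changes by at most $\delta S$.

We optimize exactly over $k$-local plans for the rounded probabilities. A *state* at node $v$ consists of:

- a list of at most $k$ entries describing $J_{\mathrm{par}(v)}$, each of which either names a member of $\mathrm{Top}_k(v)$ or gives the rounded probability of an object outside the subtree of $v$;
- the truth table of the parent's rule in terms of this list.

At the top node, the list is empty and the table is identically one.

This description is sufficient. By (6), an inherited object below $v$ belongs to $\mathrm{Top}_k(u)$ for some ancestor $u$, and hence to $\mathrm{Top}_k(v)$. An inherited object outside the subtree affects the expected cost of the subtree only through the law of its signal.

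Given a state, enumerate all sets $J_v$ allowed by (6) and all causal rules $Z_v$ that obey the parent constraint. Each choice determines the expected cost at $v$ and a state at every child. By linearity of expectation, its value is the cost at $v$ plus the optimal values of the children. No independence between the children's actions is needed.

The numbers of states and choices depend only on $H$ and $\delta$. The recursion therefore finds the rounded optimum $\hat V$, and a plan attaining it, in the stated time. Proposition 4 and the rounding bound give $\hat V\le V+2\delta S$. The true expected cost of the plan is at most $V^+:=\hat V+\delta S$. ∎

### Proof of Theorem 2

Notation in this proof and the next is local. We reduce from counting perfect matchings in a bipartite graph, which is #P-hard [14].

Let the graph have vertices $0,\ldots,2m-1$ and $n$ edges. For an edge $i=\{u,v\}$, put
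$$w_i=(m+1)^u+(m+1)^v+(m+1)^{2m},$$
and let
$$b_0=\sum_{j<2m}(m+1)^j+m(m+1)^{2m}.$$
Let $A=\sum_iw_i$ and $X=\sum_iw_ix_i$, where the $x_i$ are independent with $\Pr[x_i=j]=2^{-j-1}$ for $j\ge0$.

If $X=b_0$, then $\sum_ix_i\le m$, so no carries occur in base $m+1$. Hence $X=b_0$ exactly when $x$ is the indicator of a perfect matching. The number of perfect matchings is $2^{n+m}\Pr[X=b_0]$.

For integers $b\ge0$, define
$$e(b)=\mathbb E\min\{X,(X+b)/2\}=A-\tfrac12\mathbb E(X-b)_+\in[A/2,A].$$
Then
$$\Pr[X=b_0]=2\big(2e(b_0)-e(b_0-1)-e(b_0+1)\big).$$
It suffices to obtain these three values to exponentially small error.

*The instance.* Fix one of the three values of $b$. Let $s=(b-A)/2$ and $Q=A+b$. For an integer $\ell\ge2$, let $W=10\ell^2Q$. Use one object per edge, with weight $w_i$ and $p_i=1/2$. Add an object with weight $W-A$ and write probability one. The root has cost $c=W\ell(\ell+1)/2-\ell^2s$, and all other costs are zero. With $g_0=W(\ell+1)-\ell s$, we show that
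$$|g^*-g_0-e(b)|\le5Q/\ell. \tag{9}$$
Since $\ell$ is written in binary, this proves the theorem.

We may assume that every opening of the root reads all objects. Let $X(t)=\sum_iw_ix_i(t)$ and $\bar X(t)=\sum_iw_i\min\{x_i(t),\ell\}$. A cycle between openings at $t$ and $t+T$ costs $c+WT(T+1)/2+TX(t)$. Subtract $g_0T$ and add a bounded telescoping term to obtain
$$R=\tfrac W2(T-\ell)(T-\ell-1)+\ell s(T-\ell)+TX(t)+\ell\big(\bar X(t+T)-\bar X(t)\big).$$
Define
$$Y=\begin{cases}\ell\bar X(t+\ell),&T\le\ell,\\ \ell\big(\bar X(t+\ell+1)+s\big),&T>\ell.\end{cases}$$
For $T\in\{\ell,\ell+1\}$,
$$Y\le R\le Y+X(t)+\ell\big(X(t)-\bar X(t)\big). \tag{10}$$
For other $T$, we have $R\ge|T-\ell|(W/2-2\ell Q)$, while $Y\le2\ell^2Q$. Thus, in all cases,
$$R\ge Y+Q(T-\ell-1)_+. \tag{11}$$

The event $T\le\ell$ is decided by slot $t+\ell$. Given the history at $t$, the mean of $Y$ is therefore at least $\ell\bar e$, where
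$$\bar e=\mathbb E\min\Big\{\sum_iw_i\min\{x_i,\ell\},\ s+\tfrac12\sum_iw_i\min\{x_i+1,\ell\}\Big\}$$
and the sums run over the edges. Geometric tails give $0\le e(b)-\bar e\le2A2^{-\ell}$. In particular, $0\le\bar e\le Q$.

*Lower bound.* By (11), the conditional mean of $R-T\ell\bar e/(\ell+1)$ is nonnegative. Add openings at both ends of a long horizon and sum over its cycles. This gives $g^*-g_0\ge\ell\bar e/(\ell+1)$.

*Upper bound.* Choose $T\in\{\ell,\ell+1\}$ to attain the minimum that defines $\bar e$. Then
$$\mathbb Ex_i(t+T)\le2+2^{-\ell}\mathbb Ex_i(t),\qquad \mathbb E(x_i(t+T)-\ell)_+\le2^{-\ell}(\mathbb Ex_i(t)+1).$$
By induction, $\mathbb Ex_i\le3$ and $\mathbb E(x_i-\ell)_+\le4\cdot2^{-\ell}$ at every opening. The last two terms of (10) are nonnegative and have total mean at most $5A$. Cycles last at least $\ell$ slots, so $g^*-g_0\le\bar e+5A/\ell$. The two bounds imply (9). ∎

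### Proof of Theorem 3

In the three-terminal cut problem, we label the vertices of a multigraph with $m$ edges so that three given terminals receive distinct labels. The objective is the least number $K$ of edges whose ends have different labels. Using more than three labels does not help.

For some $\gamma>0$, it is NP-hard to estimate $K$ within $\gamma m$. Indeed, the reduction in [15] replaces each edge of a Max-Cut instance with $m_0$ edges by a fixed gadget and gives $K=28m_0-\mathrm{maxcut}$. Max-Cut is NP-hard to approximate within some constant factor [16], and $\mathrm{maxcut}\ge m_0/2$. In these instances the terminals have positive degree.

*The instance.* Fix a large integer $T$. Make a row for each vertex $v$, a column for each edge $e$, and an object $(v,e)$ for each incidence. All write probabilities are one.

For nonterminals, set $T_v=T$ and $W_v=1$. For the three terminals, set $T_v=T,T+1,T+2$, respectively, and $W_v=mT^2/\deg(v)\ge1$. Objects in row $v$ have weight $W_v$. Row $v$ costs $\deg(v)W_vT_v^2/2$, and every column costs $T$.

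It suffices to consider deterministic periodic schedules that read every object. To see this, take the best realization of a long prefix of any policy, add a full read at its start, and repeat it.

For an object $i$ in row $v$, let $D_i$ be the sum of $(t-T_v)^2$ over the gaps $t$ between its reads in one period, divided by the period. Let $s_i$ be the rate of row openings at which $i$ is not read. Let $r_e$ be the opening rate of column $e$.

Split each row charge equally among the objects of the row, and use
$$\tfrac12t(t+1)+\tfrac12T_v^2=(T_v+\tfrac12)t+\tfrac12(t-T_v)^2 .$$
The cost of the schedule is then
$$g_0+\tfrac12\sum_{i=(v,e)}W_v(D_i+T_v^2s_i)+T\sum_er_e, \tag{12}$$
where $g_0=\sum_v\deg(v)W_v(T_v+\tfrac12)=O(mT^3)$.

*Upper bound.* Take an optimal labeling with three labels. Read each row at the multiples of the period of the terminal that shares its label. An uncut column costs at most one per slot, and a cut column at most two. Thus
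$$g^*\le g_0+m+K+4m/T. \tag{13}$$

*Lower bound.* By (13), we may assume that the schedule costs at most $g_0+3m$. Then (12) gives
$$\sum_iD_i\le6m,\qquad\sum_is_i\le6m/T^2 .$$
Define $D_v$ in the same way as $D_i$, using the gaps between openings of row $v$. Reading an object at every row opening increases neither its age nor its row charge. Hence $D_v\le D_i+T_v^2s_i$ for each object in the row. For terminals, (12) now gives $D_v\le6/T^2$.

Choose a uniformly random window of $T$ consecutive slots. Label each vertex by the first opening of its row in the window, with a special label if there is none. Call an object *bad* if it is not read in the window or skips an opening of its row there.

A gap of length $t$ contains $(t-T)_+$ empty windows. Separating the cases $t-T_v\le\sqrt T$ and $t-T_v>\sqrt T$ gives
$$(t-T)_+\le3\big(t+(t-T_v)^2\big)/\sqrt T .$$
Object $i$ is therefore bad with probability at most $3(1+D_i)/\sqrt T+Ts_i$. The expected number of bad objects is $O(m/\sqrt T)$. Likewise, a terminal receives the special label with probability $O(1/\sqrt T)$.

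Now consider two terminal rows. In each, gaps different from $T_v$ occur at rate at most $6/T^2$. If no such gap lies between two successive simultaneous openings, their distance is a common multiple of the two periods, and so is at least $T^2/2$. Simultaneous openings thus have rate at most $14/T^2$. It follows that the three terminal labels are distinct with probability $1-O(1/\sqrt T)$.

A column with no bad object opens at least once in the window, and at least twice if its ends have different labels. The expected number of column openings in the window is therefore
$$T\sum_er_e\ge m+K-O(m/\sqrt T).$$
Together with (12) and (13), this gives
$$|g^*-g_0-m-K|=O(m/\sqrt T).$$

Choose the constant $T$ so that this error is below $\gamma m/2$. Since $g^*=O(mT^3)$, a $(1+\epsilon_0)$-approximation of $g^*$ estimates $K$ within $\gamma m$ when $\epsilon_0$ is a sufficiently small constant. ∎
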